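# Identification of Density-valued VAR Networks with Many Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the density-valued vector autoregression of Matsuda and Haddad (2026), a network among $C$ regions acts identically on the $J$ coordinates of each density, while latent factors load freely on all $CJ$ coordinates. We ask how many factors, true or fitted, the network can withstand. With one lag, $r_0$ true factors and $r\ge r_0$ fitted factors, the regression on the lag identifies the network for almost every factor structure if and only if $r<\min\{r_0+J,\,C(J-1)\}$, apart from one explicit case with $J=2$. No restriction is placed on factor strength or on the error covariance. In the dimensions of the motivating application the limit is 279 factors, whereas the condition used there allows at most 14. At the boundary we count the observationally equivalent networks and show that they can all be real. With more lags or instruments, counting equations can give the wrong answer, and the correct criterion involves generalized Fibonacci numbers. We also give a root-$T$ consistent estimator and show that, for randomly oriented factors, a convex program comes within order $J^{1/3}$ of the limit.

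## 1 Introduction

Surveillance data often supply a whole distribution for each region and week. Matsuda and Haddad (2026), hereafter MH, analyze such data for the cycle threshold (Ct) values of SARS-CoV-2 tests in Brazil. They encode each of $C$ regional densities by $J$ generalized logit coordinates and fit a vector autoregression (VAR) with latent factors. The VAR matrix is read as a directed network, and the factors account for nationwide movements.

Their network changes with the number of fitted factors, and their simulation study checks that a few additional factors do not remove true edges. With enough factors, however, no edge is needed to explain the data. How many factors can the network withstand? The answer also measures what is gained by recording a density. With one summary per region, such as the mean, a single spare factor can stand in for any edge.

The question turns on an asymmetry of this model. The network enters through $V\otimes I_J$, while the loadings have no such structure. Changing one edge therefore changes the transition matrix by a matrix of rank $J$. This suggests that the number of factors must stay below $J$, and the usual identification conditions require it. We show that $J$ limits only the number of *superfluous* factors. The limit on true factors is $C(J-1)-1$, so each further coordinate accommodates $C$ more of them.

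The paper makes three contributions. First, for one lag we determine every pair of true and fitted factor numbers at which the network is generically identified, and we count the equivalent networks at the boundary. Second, we give the criterion for any number of lags and instruments when the factor number is correctly specified, outside one equality case. Third, we provide estimators that allow far more than $J$ factors, and we locate the exact breakdown point of the MH estimator in their simulation design.

## 2 Related Work

### 2.1 Density-valued time series

Densities can be modeled in their own geometry (Zhang et al., 2022) or after a map into a linear space (Petersen and Müller, 2016). MH use the generalized logit map of Matsuda and Iwafuchi (2025), and their theory lets $J$ and $T$ grow with a fixed, correctly specified number of strong factors. Like them, we treat the coordinates as observed.

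### 2.2 Latent factor components

Assumption A(ii) of MH, which follows Bai (2009), requires the regressors to remain noncollinear after any $r$-dimensional loading space is projected out. It fails when $r\ge J$, because that space may contain $a\otimes\mathbb R^J$ for some $a\ne0$. Moon and Weidner (2015) allow superfluous factors; see also Liao et al. (2026). The noncollinearity condition of Moon and Weidner requires $r+r_0<J$ in the present model.

We treat the covariances between factors and instruments as free parameters, as do Robertson and Sarafidis (2015). Our question is then analogous to one in classical factor analysis, where Shapiro (1985) and Bekker and ten Berge (1997) proved generic local and global identification below the bound of Ledermann (1937). Their results concern a diagonal matrix plus a low-rank matrix. The argument of Anderson and Rubin (1956) does transfer to our model. It uses two disjoint groups of coordinates to reconstruct a third, and reaches $r=r_0\le C\lfloor (J-1)/2\rfloor$, about half of the limit found here.

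Other approaches to VARs with hidden components use non-Gaussianity (Geiger et al., 2015) or sparsity (Basu et al., 2019). We use neither. Our convex estimator applies nuclear norm minimization (Recht et al., 2010), which Moon and Weidner (2018) used in panel regression.

### 2.3 Matrix tuples and Schubert calculus

The proofs rest on the theory of generic tuples of matrices (Kac, 1980; Schofield, 1992). Derksen and Makam (2021) applied this theory to Kronecker covariance estimation. The linearization of our problem is a sum of Kronecker products. Gesmundo et al. (2024) studied the generic rank of such sums and found the Fibonacci rank defects that underlie the necessity half of Theorem 3.3. Global uniqueness and superfluous factors require a further argument.

The number of complex solutions in Theorem 3.2 is a special case of results of Crawley-Boevey (1996) and Derksen et al. (2007). To make all solutions real, we combine the theorem of Mukhin et al. (2009) with a standard degeneration of the diagonal of a Grassmannian (see Brion, 1998).

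## 3 Method

### 3.1 Model description

Let $C,J\ge2$ and $N=CJ$. The stacked coordinates $Y_t\in\mathbb R^N$ follow
$$
Y_t=\sum_{i=1}^p(V_i^0\otimes I_J)Y_{t-i}+\Lambda f_t+\varepsilon_t. \tag{1}
$$
The whitening used by MH preserves this form. The network is $V^0=(V_1^0,\ldots,V_p^0)\in\mathbb R^{C\times pC}$. Let $X_t=(Y_{t-1}',\ldots,Y_{t-p}',h_t')'\in\mathbb R^M$, where $h_t$ holds $s\ge0$ further functions of past outcomes and $M=pN+s$.

**Assumption A (Moments and sequential exogeneity).** The process $(Y_t,f_t,h_t)$ is stationary with mean zero and finite second moments, $\Gamma=E(X_tX_t')$ is nonsingular, and $E(\varepsilon_t\mid Y_u,\ u<t)=0$.

The factors may be weak, and they may respond to past outcomes, as national policy does. Write $A(V)=(V\otimes I_J,\ 0_{N\times s})$. The population regression of $Y_t$ on $X_t$ has coefficient
$$
B=A(V^0)+L,\qquad L=\Lambda G,\qquad G=E(f_tX_t')\Gamma^{-1}. \tag{2}
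$$
We call $r_0=\operatorname{rank}L$ the number of true factors. Factors uncorrelated with $X_t$ do not count. The networks compatible with $B$ and $r$ fitted factors form the set
$$
\Theta_r(B)=\{V:\operatorname{rank}(B-A(V))\le r\}.
$$
"Almost every $L$" means $L=\Lambda G$ for Lebesgue almost every $(\Lambda,G)\in\mathbb R^{N\times r_0}\times\mathbb R^{r_0\times M}$. The network is *generically identified* if $\Theta_r(B)=\{V^0\}$ for almost every $L$. Since $\Theta_r(B)=V^0+\Theta_r(L)$, the exceptional set does not depend on $V^0$. Sparse and empty networks are therefore covered.

*Remark.* Suppose $s=0$ and $Y_t$ is a VAR($p$) with coefficient $B$ and i.i.d. innovations. For $V\in\Theta_r(B)$, write $B-A(V)=\tilde\Lambda\tilde G$ and set $\tilde f_t=\tilde GX_t$. This represents the same process in the form (1) under Assumption A, so no feature of the data separates the elements of $\Theta_r(B)$. Since $\Theta_r(\epsilon B)=\epsilon\,\Theta_r(B)$, such examples can be scaled to be stable. With small bounded innovations they stay near the coordinates of the uniform weights, and so describe genuine densities.

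### 3.2 Identification

**Theorem 3.1 (Number of true and fitted factors).** *Let $0\le r_0\le r<N$. If $p=1$ and $s=0$, the network is generically identified if and only if*
$$
r<\min\{r_0+J,\ C(J-1)\} \tag{3}
$$
*or $(J,r_0,r)=(2,C-1,C)$.*

*For every $p$ and $s$, condition (3) is sufficient. If $r\ge r_0+J$, then $\Theta_r(B)$ contains $V^0+\Delta$ for every $\Delta$ of rank one.*

The loss from overfitting is thus abrupt. Below $C(J-1)$ fitted factors, $J-1$ superfluous ones leave every edge identified. One more allows any single edge to be deleted or created.

For the boundary $r=C(J-1)$, let $\chi$ be the irreducible character of the symmetric group on $C^2$ letters indexed by the $C\times C$ square. Let $\operatorname{cyc}(\pi)$ be the number of cycles of a permutation $\pi$, and define
$$
\nu(C,J)=\frac1{(C^2)!}\sum_\pi\chi(\pi)^2J^{\operatorname{cyc}(\pi)}.
$$
For example, $\nu(C,2)=\binom{2C}{C}$ and $\nu(2,J)=J^2(J^2+5)/6$.

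**Theorem 3.2 (Equivalent networks at the boundary).** *Let $p=1$, $s=0$ and $r=r_0=C(J-1)$. For almost every $L$, the set $\Theta_r(B)$ has at most $\nu(C,J)$ elements. For a nonempty open set of real matrices $L$ of rank $r_0$, it consists of exactly $\nu(C,J)$ real networks. Moreover, $\nu(C,J)\ge\binom{CJ}{C}$.*

In general, the rank restriction imposes $(N-r)(M-r)$ equations on $pC^2$ unknowns, and a surplus of equations need not be enough. Define
$$
z_0=0,\quad z_1=1,\quad z_{i+1}=Jz_i-z_{i-1}.
$$
The ratios $z_i/z_{i+1}$ increase to $\tau_J=(J-\sqrt{J^2-4})/2$. Put
$$
\mathcal S_J=\{z_i/z_{i+1}:i\ge1\}\cup[\tau_J,1].
$$

**Theorem 3.3 (Further lags and instruments).** *Let $r=r_0<N$ and $(N-r)(M-r)\ne pC^2$. The network is generically identified if and only if some $\theta\in\mathcal S_J$ satisfies*
$$
\frac{pC}{M-r}\le\theta\le\frac{N-r}{C}. \tag{4}
$$
*Otherwise $\Theta_r(B)$ is infinite for almost every $L$.*

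For example, take $p=2$, $s=0$, $C=15$, $J=2$ and $r=19$. There are 451 equations for 450 unknowns. The interval $[30/41,\,11/15]$ lies strictly between $2/3$ and $3/4$, so the network is not identified. With $s>r_0$ extra instruments, (4) reduces to $r_0\le N-C/J$.

### 3.3 Estimation

Let $\hat B$ be the least-squares estimator of $B$. Let $d_r(E)$ be the Frobenius distance from $E$ to the matrices of rank at most $r$, and let $\|\cdot\|_*$ be the nuclear norm. Given a compact set $\mathcal V$ with $V^0$ in its interior, define
$$
\hat V_r\in\arg\min_{V\in\mathcal V}d_r(\hat B-A(V)),\qquad
\check V\in\arg\min_V\|\hat B-A(V)\|_*.
$$
The second problem is convex and requires no factor number. For the first, let $\hat r$ be the smallest $r$ with $d_r(\hat B-A(\hat V_r))\le T^{-1/4}$.

### 3.4 Asymptotic theory

**Assumption B (Reduced-form limit).** As $T\to\infty$ with all dimensions fixed, $\sqrt T\operatorname{vec}(\hat B-B)\to_d\mathcal N(0,\Omega)$.

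**Assumption C (Random orientation).** We have $p=1$, $s=0$ and $L=U_0S_0W_0'$. Here $S_0$ is any positive diagonal matrix, and $U_0,W_0$ are independent, uniformly distributed $N\times r_0$ matrices with orthonormal columns.

Let $P$ and $Q$ be the orthogonal projectors onto $\ker L'$ and $\ker L$. Let $H$ be the matrix of the linear map $\Delta\mapsto PA(\Delta)Q$, and put $D=H'H$.

**Theorem 3.4 (Rate and asymptotic normality).** *Suppose Assumptions A and B and condition (3) hold, with $r\ge r_0$. For almost every $L$, we have $\hat V_r-V^0=O_p(T^{-1/2})$ and $\Pr(\hat r=r_0)\to1$. The matrix $D$ is nonsingular, and*
$$
\sqrt T\operatorname{vec}(\hat V_{\hat r}-V^0)\to_d\mathcal N(0,\ D^{-1}H'\Omega HD^{-1}).
$$

**Theorem 3.5 (Convex recovery).** *Suppose Assumption C holds, $C$ is fixed and $J\to\infty$. Put $q=N-r_0\ge1$. The following statements hold with probability tending to one over $L$.*

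*(i) If $q/J^{1/3}\to\infty$, then for every $\hat B$,*
$$
\|\check V-V^0\|_F\le48\,C^{5/2}J^{1/2}q^{-3/2}\|\hat B-B\|_*.
$$
*In particular, $\check V=V^0$ when $\hat B=B$.*

*(ii) If $q/J^{1/3}\to0$, then $V^0$ does not minimize $\|B-A(V)\|_*$.*

**Remark on feasible inference.** The singular vectors of $\hat B-A(\hat V_{\hat r})$ give consistent estimates of $P$ and $Q$. The estimator of $\Omega$ should allow for serial correlation, because part of the factor process remains in the regression error. Edge tests then follow from Theorem 3.4. Their justification is pointwise in $L$, and we claim no uniformity near the exceptional set.

## 4 The simulation design revisited

MH simulate factors that are independent of the errors. The next result shows that such factors generically avoid our exceptional set. It also treats the MH estimator, which minimizes the sum of the $N-r$ smallest eigenvalues of the residual covariance matrix.

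**Proposition 4.1 (Exogenous factors).** *Let $p=1$ and $s=0$, and let $V^0$ be stable. Let $f_t=\Phi f_{t-1}+u_t\in\mathbb R^{r^*}$, with $\Phi$ stable and $\Lambda$ of rank $r^*\le r<N$. Suppose $u_t$ and $\varepsilon_t$ are independent Gaussian white noises with covariances $I$ and $\Sigma\succ0$.*

*(i) Suppose (3) holds with $r^*$ in place of $r_0$. For almost every $(\Lambda,\Phi,\Sigma)$, we have $r_0=r^*$ and $\Theta_r(B)=\{V^0\}$, and $L$ lies outside the exceptional set of Theorem 3.4.*

*(ii) If $\Sigma=\sigma^2I$, the limit of the MH criterion as $T\to\infty$ is minimized exactly at the matrices $V^0+\Delta$ with $\operatorname{rank}(\Lambda,\ \Delta\otimes I_J)\le r$. The minimizer is unique if and only if*
$$
r<r^*+J-g,\qquad g=\max_{a\ne0}\dim\{\operatorname{col}\Lambda\cap(a\otimes\mathbb R^J)\}.
$$
*In that case the MH estimator over $\mathcal V$ is consistent.*

The MH design has $C=20$, $J=15$, $r^*=5$ and spherical errors. We take the metric in the criterion to be Euclidean. The loadings are $a_i\otimes b_i$, where each of the families $(a_i)$ and $(b_i)$ is almost surely linearly independent. A combination with $m$ nonzero coefficients has rank $m$ as a $C\times J$ matrix, so $g=1$.

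The estimator is therefore consistent for $5\le r\le18$, and uniqueness fails at $r=19$. At $r=20$, any one edge can be deleted without changing the limiting criterion. The true network has at most three nonzero rows, so at $r=50$ the empty network fits equally well. The reported simulations stop at $r=8$.

## 5 Implications for the empirical analysis

Applying the same linear map to every region's coordinates preserves (1) and leaves $V^0$ unchanged. The analyst may therefore reduce $J$. Table 1 compares the available conditions for the 20 Brazilian regions.

*Table 1: Largest correctly specified number of factors, for $C=20$ and one lag.*

| Condition | $J=2$ | $J=3$ | $J=5$ | $J=15$ |
|---|---|---|---|---|
| $r+r_0<J$ | 0 | 1 | 2 | 7 |
| $r<J$, necessary for Assumption A(ii) of MH | 1 | 2 | 4 | 14 |
| Anderson–Rubin argument | 0 | 20 | 40 | 140 |
| Theorem 3.1 | 19 | 39 | 79 | 279 |

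At $J=15$ with 280 factors, an open set of models has at least $\binom{300}{20}>10^{30}$ equivalent networks. The first column is closer to practice. Two summaries per region generically identify the network in the presence of the seven or eight factors fitted by MH. The regression defining $\hat B$ then has 40 regressors, so it can be run on 114 weeks of data, which is impossible at $J=15$. These statements concern identification. We have not reanalyzed the data, and we neither confirm nor reject any reported edge.

## 6 Conclusion

With one lag, a density-valued network generically withstands $C(J-1)-1$ factors, of which at most $J-1$ may be superfluous. At the boundary, the maximal generic number of equivalent networks is $\nu(C,J)$. Further lags and instruments move the boundary as described by Theorem 3.3.

For $p\ge2$ or $s\ge1$, we have not classified the equality case of Theorem 3.3, or overfitted models with $C(J-1)\le r<r_0+J$. Inference with many factors when $N>T$ also remains open.

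## 7 Appendix

Algebraic arguments are over $\mathbb C$, and a prime denotes transposition without conjugation. Let $\mathcal L$ be the smooth irreducible variety of $N\times M$ matrices of rank $r_0$. A property is *generic* if it holds on a nonempty Zariski open set. A generic property on $\mathcal L$ holds for almost every real $L$.

Put $q_0=N-r_0$, $\bar q_0=M-r_0$ and $\bar C=pC$. Let the columns of $U$ and $W$ be bases of $\ker L'$ and $\ker L$. The tangent space of $\mathcal L$ at $L$ is $\{E:U'EW=0\}$. Every pair of kernels occurs, so a property of the kernels that holds for generic $(U,W)$ holds for generic $L$.

Define $U_jv=U'(v\otimes e_j)$, and define $W_j$ in the same way from the first $pN$ rows of $W$. Then $U'A(\Delta)W=\sum_{j=1}^JU_j\Delta W_j'$. For a $C\times\bar C$ matrix $\Delta$, set
$$
\begin{aligned}
x&=\dim\{\ker L'\cap\ker A(\Delta)'\}=q_0-\dim\textstyle\sum_jU_j\operatorname{col}(\Delta),\\
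y&=\dim\{\ker L\cap\ker A(\Delta)\}=\bar q_0-\dim\textstyle\sum_jW_j\operatorname{col}(\Delta').
\end{aligned}
$$
Lemma 7.2 shows that a competing network forces $xy$ to be large, and Lemma 7.1 bounds $x$ and $y$ from above.

### 7.1 Proofs

**Proof of Theorem 3.1.** Let $p=1$ and $s=0$ in Steps 1–3.

*Step 1 (Sufficiency of (3)).* Let $L$ be generic. Suppose $\Delta$ has rank $k\ge1$ and $\tilde r\le r$, where $\tilde r$ is either of the two quantities in Lemma 7.2. Put $q=N-\tilde r$. By (3), $q>C$ and $q_0-q\le J-1$. By symmetry we may assume $x\ge y$. Lemma 7.2 gives
$$
x^2\ge xy\ge q^2-k(2C-k)>(q-k)^2,
$$
so $x\ge q-k+1$. It follows that
$$
x>C-k,\qquad x+kJ-q_0\ge(k-1)(J-1)+1\ge k. \tag{5}
$$
However, Lemma 7.1(i) gives $x(x+kJ-q_0)\le k(C-k)$, a contradiction. Hence, for generic $L$ and all $\Delta\ne0$,
$$
\operatorname{rank}(L+A(\Delta))>r,\qquad\operatorname{rank}(U'A(\Delta)W)>r-r_0. \tag{6}
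$$
The first inequality is identification. The second will be used for Theorem 3.4.

*Step 2 (The exceptional case).* Let $(J,r_0,r)=(2,C-1,C)$. Step 1 excludes $\operatorname{rank}(L+A(\Delta))<C$, so suppose this rank equals $C$. Then $q=C$ and $q_0=C+1$. If $x\ge C-k+1$, then (5) holds and again gives a contradiction. Thus $x\le C-k$, and likewise $y\le C-k$.

Take rank factorizations $L=\Lambda G$ and $A(\Delta)=\Lambda_1G_1$. Sylvester's inequality, applied to the product $(\Lambda,\Lambda_1)(G',G_1')'$, yields
$$
\operatorname{rank}(L+A(\Delta))\ge(N-x)+(N-y)-(r_0+2k)\ge C+1,
$$
a contradiction.

*Step 3 (Necessity).* If $\Delta$ has rank one, $A(\Delta)$ has rank $J$. This settles the case $r\ge r_0+J$, for every $p$ and $s$.

Now suppose $C(J-1)\le r<r_0+J$. Then $r_0\ge(C-1)(J-1)$, so $r_0\ge C$ outside the exceptional case. Reorder the coordinates so that $A(\Delta)=I_J\otimes\Delta$, and let $L_*=\operatorname{diag}(I_C,2I_{r_0-C},0)$. Partition matrices after their first $C$ rows and columns. For $(L,\Delta)$ near $(L_*,I_C)$, the matrix $L-A(\Delta)$ has rank $N-C$ exactly when
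$$
L_{11}-\Delta-L_{12}(L_{22}-I_{J-1}\otimes\Delta)^{-1}L_{21}=0.
$$
At $L=L_*$ the left side is $I_C-\Delta$. The implicit function theorem gives a real solution near $I_C$ for every real $N\times N$ matrix $L$ near $L_*$. Identification therefore fails on a nonempty open set of real matrices of rank $r_0$.

*Step 4 (General $p$ and $s$).* If $L+A(\Delta)$ has rank at most $r$, so does each of its lag blocks $\Lambda G_i+\Delta_i\otimes I_J$. For almost every $(\Lambda,G)$, Step 1 applies to every block and gives $\Delta_i=0$. ∎

**Proof of Theorem 3.2.**

*Step 1 (Reformulation).* Write $w\in\mathbb C^N$ as $(w_1,\ldots,w_J)$ with $w_j\in\mathbb C^C$, so that $(A(V)w)_j=Vw_j$. Pairs $(B_1,B_2)$ of $N\times N$ matrices correspond bijectively to tuples of linear maps
$$
\phi_j:\mathbb C^N\to\mathbb C^{2C},\qquad\phi_jw=((B_1w)_j,(B_2w)_j),\qquad j=1,\ldots,J.
$$
Call $(K,S)\in\operatorname{Gr}(C,N)\times\operatorname{Gr}(C,2C)$ a *solution* if $\phi_jK\subset S$ for all $j$. These are $JC^2$ equations on a manifold of dimension $JC^2$. Suppose $B_1$ is invertible, $B=B_2B_1^{-1}$, and $S$ is the graph $\{(v,Vv)\}$. Then the equations say $(B-A(V))B_1K=0$.

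*Step 2 (Complex solutions).* For a partition $\lambda$ inside the $C\times C$ square, let $\bar\lambda$ be its complement. Let $n_m(\lambda_1,\ldots,\lambda_J)$ be the intersection number of the corresponding Schubert classes on $\operatorname{Gr}(C,m)$. By Crawley-Boevey (1996), in the form of Derksen et al. (2007, Proposition 3 and equation (6)), a generic tuple has exactly
$$
\sum n_N(\lambda_1,\ldots,\lambda_J)\,n_{2C}(\bar\lambda_1,\ldots,\bar\lambda_J) \tag{7}
$$
solutions. The sum runs over partitions inside the square with $\sum_j|\lambda_j|=C^2(J-1)$.

Each factor in (7) is the dimension of the $SL_C$-invariants in the corresponding tensor product of Schur modules. Complementary partitions give dual modules, so the two factors are equal. By Cauchy's formula, (7) is therefore the dimension of the space $\mathcal I$ of forms of degree $C^2$ in $J$ matrices $Z_j$ of size $C\times C$ that are invariant under simultaneous left and right multiplication by $SL_C$.

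By Schur–Weyl duality, $\mathcal I$ is the space of permutation invariants in $E_\chi\otimes E_\chi\otimes(\mathbb C^J)^{\otimes C^2}$, where $E_\chi$ has character $\chi$. Averaging characters gives $\dim\mathcal I=\nu$.

The coefficients of $\det(\sum_ju_jZ_j)$, as a polynomial in $u$, are invariants of degree $C$. On diagonal matrices they parametrize products of $C$ linear forms in $J$ variables, which form a variety of dimension $C(J-1)+1$. That many coefficients are thus algebraically independent. Their monomials of degree $C$ give $\nu\ge\binom{CJ}C$.

Changing the basis of $\mathbb C^N$ does not change the number of solutions. Hence $(I,B)$ has exactly $\nu$ solutions for all $B$ in a nonempty Zariski open set $O$. For $B\in O$, at most $\nu$ complex matrices $V$ satisfy $\operatorname{rank}(B-A(V))\le r$. By Step 3 of the previous proof, the map $(V,L)\mapsto A(V)+L$ has Zariski dense image, so a generic pair maps into $O$. The number of compatible networks does not depend on $V$, which proves the upper bound.

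*Step 3 (Real solutions).* Mukhin et al. (2009) prove the following. For flags osculating the rational normal curve at distinct real points, Schubert varieties whose codimensions sum to the dimension of the Grassmannian meet transversally, and only in real points.

Take $J$ such flags in $\mathbb C^N$ and $J$ in $\mathbb C^{2C}$. Only finitely many intersections occur in (7). After a small generic real perturbation of the flags, they all remain real and transversal, and their points lie in the open Schubert cells.

For each $j$, choose real coordinates $\xi$ on $\mathbb C^N$ and $\eta$ on $\mathbb C^{2C}$ in which the $j$th flags consist of the subspaces $\{\xi_1=\cdots=\xi_m=0\}$ and $\{\eta_m=\cdots=\eta_{2C}=0\}$. Define $\phi_j$ by $\eta_l=\epsilon^l\xi_l$ for $l\le2C$.

For $I=\{i_1<\cdots<i_C\}\subset\{1,\ldots,2C\}$, use the charts
$$
K:\ \xi_l=\sum_{i\in I}a_{li}\xi_i,\qquad S:\ \eta_l=\sum_{i\in I}b_{li}\eta_i\qquad(l\notin I).
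$$
The condition $\phi_jK\subset S$ reads $\epsilon^la_{li}=\epsilon^ib_{li}$ for $i\in I$ and $l\notin I$, $l\le2C$. Divide by $\epsilon^{\min(l,i)}$. The resulting equations are polynomial in $\epsilon$, and at $\epsilon=0$ they become
$$
a_{li}=0\quad(l<i),\qquad b_{li}=0\quad(l>i).
$$
These define the Schubert cell of $\lambda=(i_C-C,\ldots,i_1-1)$ for $K$, and that of $\bar\lambda$ for $S$.

Each term of (7) thus corresponds to a choice $(I_1,\ldots,I_J)$, and counts real nondegenerate solutions of the limiting system. Different choices give different points, because Schubert cells are disjoint. By the implicit function theorem, for small real $\epsilon\ne0$ there are $\nu$ distinct real nondegenerate solutions. They persist under small real perturbations of the tuple.

Change real coordinates on $\mathbb C^{2C}$ so that all the subspaces $S$ are graphs. Then perturb the tuple so that $B_1$ is invertible and $B\in O$. The number of solutions is now finite, so $S$ determines $K$, and the $\nu$ networks are distinct. This remains true for all nearby real $B$. Subtracting $A(V)$ for one of these networks gives the required open set of matrices of rank $r_0$. ∎

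**Proof of Theorem 3.3.** Suppose (4) holds, so that $q_0\ge\theta C$ and $\bar q_0\ge\bar C/\theta$. At least one of these inequalities is strict. Let $L$ be generic and let $\Delta$ have rank $k\ge1$. Lemma 7.1(ii) gives $x\le q_0-\theta k$ and $y\le\bar q_0-k/\theta$. Hence
$$
q_0\bar q_0-xy\ge k(q_0/\theta+\theta\bar q_0-k)>k(C+\bar C-k). \tag{8}
$$
By Lemma 7.2, $\operatorname{rank}(L+A(\Delta))\le r_0$ is impossible.

Now suppose no $\theta\in\mathcal S_J$ satisfies (4). We show that the map $\Delta\mapsto\sum_jU_j\Delta W_j'$ has a nonzero kernel. This is clear if $q_0\bar q_0<C\bar C$. Otherwise the interval in (4) is nonempty. Since $\bar q_0\ge pq_0$, it would contain 1 if $q_0\ge C$. So $q_0<C$, and for some $l\ge0$,
$$
\frac{z_l}{z_{l+1}}<\frac{\bar C}{\bar q_0}\le\frac{q_0}C<\frac{z_{l+1}}{z_{l+2}}.
$$

For $q_0/C$ in this range, Kac (1980, Theorem 4) shows that a generic $J$-tuple of $q_0\times C$ matrices is block diagonal in suitable bases. The blocks have sizes $z_l\times z_{l+1}$ and $z_{l+1}\times z_{l+2}$, and at least one has the first size. Restrict the columns of $\Delta$ to the domain of that block. The map then sends a space of dimension $z_{l+1}\bar C$ into a space of smaller dimension $z_l\bar q_0$, so it has a nonzero kernel.

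This kernel is isomorphic to the kernel of the differential of $(V,L)\mapsto A(V)+L$. Near almost every real $L$ its dimension is constant. By the constant rank theorem, the real fiber through $(V^0,L)$ has positive dimension. On a fiber $V$ determines $L$, so $\Theta_r(B)$ is infinite. ∎

**Proof of Theorem 3.4.**

*Step 1 (Separation).* We claim that for almost every $L$ there is $c>0$ such that
$$
d_r(L+A(\Delta))\ge c\|\Delta\|_F\qquad\text{for all }\Delta\in V^0-\mathcal V. \tag{9}
$$
Deleting columns cannot increase $d_r$, so it suffices to treat each lag block. We therefore take $p=1$, $s=0$ and $L$ satisfying (6), with orthonormal $U$ and $W$.

If (9) fails, there are bounded $\Delta_n\ne0$ and $E_n=A(\Delta_n)+o(\|\Delta_n\|)$ with $\operatorname{rank}(L+E_n)\le r$. The first part of (6) forces $\Delta_n\to0$. In singular vector bases of $L$, the Schur complement of the invertible $r_0\times r_0$ block of $L+E_n$ is $U'E_nW+O(\|E_n\|^2)$. It has rank at most $r-r_0$. Dividing by $\|\Delta_n\|$ and passing to a convergent subsequence contradicts the second part of (6).

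*Step 2 (Rate and factor number).* The function $d_r$ is 1-Lipschitz and $d_r(L)=0$. Therefore
$$
c\|\hat V_r-V^0\|_F\le d_r(B-A(\hat V_r))\le2\|\hat B-B\|_F.
$$
For $m<r_0$, the set $\Theta_m(B)$ is empty, so $\min_{\mathcal V}d_m(B-A(V))>0$. For $m=r_0$, the minimized sample criterion is $O_p(T^{-1/2})$. Hence $\Pr(\hat r=r_0)\to1$.

*Step 3 (Normality).* Take $r=r_0$. If $PA(\Delta)Q=0$, then $A(\Delta)$ is tangent to $\mathcal L$, and (9) forces $\Delta=0$. So $D$ is nonsingular.

Let $\hat L$ be the best rank-$r_0$ approximation to $\hat B-A(\hat V_{r_0})$, with residual $\hat R$ and kernel projectors $\hat P,\hat Q$. The differences $\hat L-L$, $\hat P-P$ and $\hat Q-Q$ are $O_p(T^{-1/2})$, as is $\hat R$. The Schur complement formula gives $P(\hat L-L)Q=O_p(T^{-1})$. Since $\hat R=\hat P\hat R\hat Q$,
$$
\hat R=P\{\hat B-B-A(\hat V_{r_0}-V^0)\}Q+O_p(T^{-1}).
$$
With probability tending to one the minimizer is interior, and then $\hat R$ is orthogonal to every $A(\Delta)$. Thus
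$$
D\operatorname{vec}(\hat V_{r_0}-V^0)=H'\operatorname{vec}(\hat B-B)+O_p(T^{-1}),
$$
and Assumption B gives the limit. ∎

**Proof of Theorem 3.5.** The directional derivative of the nuclear norm at $L$ in direction $E$ is (Watson, 1992)
$$
\langle U_0W_0',E\rangle+\|PEQ\|_*. \tag{10}
$$
Here $P$ and $Q$ are independent uniform projectors of rank $q$. For fixed $E$, the second moments of a uniform projector give
$$
\mathbb E\operatorname{tr}(PE)=\frac qN\operatorname{tr}E,\qquad
\operatorname{Var}\operatorname{tr}(PE)\le\frac{2q(N-q)\|E\|_F^2}{N(N-1)(N+2)}\le\frac{2q}{N^2}\|E\|_F^2.
$$

*(i)* Let $A_1,A_2$ be any two of the matrices $e_ce_d'\otimes I_J$. The corresponding entry of $D$ is $\operatorname{tr}(PA_1QA_2')$. Apply the last display first given $Q$, using $\|A_1QA_2'\|_F^2\le q$, and then to $Q$. This shows that $\mathbb ED=J(q/N)^2I$ and that each entry has variance at most $4q^2/N^2$. After division by $J(q/N)^2$, the standard deviations are at most $2C/q\to0$. Hence, with probability tending to one,
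$$
\|PA(\Delta)Q\|_F^2\ge\tfrac12J(q/N)^2\|\Delta\|_F^2\quad\text{for all }\Delta.
$$

Given $Q$, the matrix $A_1Q$ has operator norm at most 1 and rank at most $q$. So $\|PA_1Q\|$ is stochastically bounded by the norm of the top $q\times q$ block of $Z(Z'Z)^{-1/2}$, where $Z$ is an $N\times q$ standard Gaussian matrix. If $q\le N/16$, then with probability tending to one the top block of $Z$ has norm at most $3\sqrt q$, and the least singular value of $Z$ is at least $\sqrt N/2$ (Davidson and Szarek, 2001). Thus $\|PA_1Q\|\le6\sqrt{q/N}$. This bound is trivial if $q>N/16$.

Summing over entries gives $\|PA(\Delta)Q\|\le6C\sqrt{q/N}\,\|\Delta\|_F$. Since $\|E\|_*\|E\|\ge\|E\|_F^2$,
$$
\|PA(\Delta)Q\|_*\ge2\gamma\|\Delta\|_F,\qquad\gamma=\frac{q^{3/2}}{24\,C^{5/2}J^{1/2}}\to\infty.
$$
Also $\mathbb E\langle U_0W_0',A_1\rangle^2=r_0J/N^2\le1/C$. So, with probability tending to one, $|\langle U_0W_0',A(\Delta)\rangle|\le\gamma\|\Delta\|_F$ for all $\Delta$.

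By (10) and convexity, $\|L+A(\Delta)\|_*\ge\|L\|_*+\gamma\|\Delta\|_F$. The definition of $\check V$ and the triangle inequality then give $\gamma\|\check V-V^0\|_F\le2\|\hat B-B\|_*$.

*(ii)* For $\Delta=\pm I_C$, the derivative (10) is $\pm\operatorname{tr}(W_0'U_0)+\|PQ\|_*$. The second term is at most $\sqrt q\,\|PQ\|_F=O_p(q^{3/2}N^{-1/2})=o_p(1)$.

If $O_N$ is a uniform orthogonal matrix and $\|E_N\|_F^2=N$, then $\operatorname{tr}(E_NO_N)\to_d\mathcal N(0,1)$ (D'Aristotile et al., 2003). Since $r_0/N\to1$, the trace $\operatorname{tr}(W_0'U_0)$ has this limit. One of the two derivatives is therefore negative with probability tending to one. ∎

**Proof of Proposition 4.1.**

*(i)* The matrices of rank $r^*$ that violate (6) form a cone that is not Zariski dense. Hence some homogeneous polynomial $F$ vanishes on them but not on all matrices of rank $r^*$. After multiplying by an $r^*\times r^*$ minor, $F$ also vanishes at lower ranks. By the Lyapunov equation, $L$ is a rational function of $(\Lambda,\Phi,\Sigma)$. It suffices to show that $F(L)$ is not identically zero.

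Set $\Phi=\epsilon\Phi_1$ and let $\epsilon\to0$. Then
$$
L/\epsilon\to\Lambda\Phi_1\Lambda'\Gamma_0^{-1},\qquad
\Gamma_0=\sum_{i\ge0}A(V^0)^i(\Sigma+\Lambda\Lambda')\{A(V^0)'\}^i.
$$
As $\Sigma$ varies, $\Gamma_0^{-1}$ covers an open set of symmetric matrices. If $F(L)\equiv0$, it follows that $F(\Lambda\Phi_1\Lambda'S)=0$ for all $\Lambda$, all $\Phi_1$ and all symmetric $S$. Taking $S=G'G$ and $\Phi_1=(\Lambda'G')^{-1}$ gives $F(\Lambda G)=0$ for generic $(\Lambda,G)$, a contradiction.

*(ii)* The residual at $V^0+\Delta$ has covariance
$$
\sigma^2I+(\Lambda,-A(\Delta))\,\Xi\,(\Lambda,-A(\Delta))',
$$
where $\Xi$ is the covariance of $(f_t',Y_{t-1}')'$. The matrix $\Xi$ is nonsingular, because this vector contains the independent innovations $u_t$ and $\varepsilon_{t-1}$. The sum of the $N-r$ smallest eigenvalues is thus at least $(N-r)\sigma^2$, with equality exactly when $\operatorname{rank}(\Lambda,A(\Delta))\le r$.

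The column space of $A(\Delta)$ is $\operatorname{col}(\Delta)\otimes\mathbb R^J$. The smallest such rank over $\Delta\ne0$ is therefore $r^*+J-g$. Finally, the sample criterion is continuous in $V$ and in the sample second moments, so it converges uniformly on $\mathcal V$. Consistency follows when the minimizer is unique. ∎

### 7.2 Auxiliary results

The first lemma belongs to the theory of Kac (1980) and Schofield (1992). We include a direct proof.

**Lemma 7.1 (Images of subspaces).** *For a generic tuple $(U_1,\ldots,U_J)$ of $m\times n$ matrices, the following hold for every subspace $R\subset\mathbb C^n$, with $k=\dim R$ and $\rho=\dim\sum_jU_jR$.*

*(i) $(m-\rho)(kJ-\rho)\le k(n-k)$.*

*(ii) $\rho\ge\theta k$, for any given $\theta\le m/n$ such that $\theta$ or $1/\theta$ belongs to $\mathcal S_J$.*

**Proof.** *(i)* For fixed $R$, the restrictions of the $U_j$ to $R$ form an arbitrary $m\times kJ$ matrix. It has rank $\rho$ on a set of codimension $(m-\rho)(kJ-\rho)$. The subspace $R$ varies in a family of dimension $k(n-k)$. So the tuples that violate (i) have positive codimension.

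*(ii)* Take $k\ge1$, and suppose first that $\tau_J\le\theta\le1/\tau_J$, so that $\theta(J-\theta)\ge1$. If $\rho<\theta k$, then
$$
(m-\rho)(kJ-\rho)>\theta(n-k)\,k(J-\theta)\ge k(n-k),
$$
contrary to (i).

Next let $\{m,n\}=\{z_i,z_{i+1}\}$ with $i\ge1$, and let $\theta=m/n$. The identity $z_{i+1}^2-z_iz_{i+2}=1$ gives $\theta(J-\theta)=1-n^{-2}$. If $\rho<\theta k$, then $\rho\le\theta k-1/n$, and
$$
(m-\rho)(kJ-\rho)\ge k(n-k)-\frac{k(n-k)}{n^2}+\frac{\theta(n-k)+(J-\theta)k}n+\frac1{n^2}.
$$
Both $\theta$ and $J-\theta$ are nonnegative, and one of them is at least 1. The right side therefore exceeds $k(n-k)$, again contrary to (i).

In the remaining cases one example suffices, since the property is Zariski open by projectivity of Grassmannians. The property is preserved by block diagonal sums: apply it to the intersection of $R$ with the first summand and to the projection of $R$ on the second.

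If $\theta<\tau_J\le m/n$, use the first case with $\tau_J$. Otherwise $m/n$ lies between two neighboring ratios in one of the sequences $z_l/z_{l+1}$ and $z_{l+1}/z_l$, both at least $\theta$. Here we allow $z_1/z_0=\infty$, whose block is a zero row. The two corresponding integer vectors have determinant $\pm1$, so $(m,n)$ is a nonnegative integer combination of them. A block diagonal sum of tuples from the second case is the required example. ∎

**Lemma 7.2 (Competing networks).** *The following holds for generic $L$. Let $\Delta$ have rank $k\ge1$, and let $\tilde r$ be either $\operatorname{rank}(L+A(\Delta))$ or $r_0+\operatorname{rank}(U'A(\Delta)W)$. Then*
$$
(N-\tilde r)(M-\tilde r)-xy\le k(C+\bar C-k). \tag{11}
$$

**Proof.** There are finitely many possible values of $(k,\tilde r,x,y)$. The right side of (11) is the dimension of the variety of $C\times\bar C$ matrices of rank $k$. It is therefore enough to fix $\Delta$ and show that the parameters producing given values have codimension at least the left side. We bound their Zariski tangent spaces. Write $A=A(\Delta)$.

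In the first case, put $\tilde L=L+A$. A tangent vector must be tangent both to the rank-$r_0$ matrices at $L$ and to the rank-$\tilde r$ matrices at $\tilde L$. The annihilators of these two tangent spaces are
$$
\ker L'\otimes\ker L\qquad\text{and}\qquad\ker\tilde L'\otimes\ker\tilde L.
$$
The second has dimension $(N-\tilde r)(M-\tilde r)$. Their intersection is $(\ker L'\cap\ker A')\otimes(\ker L\cap\ker A)$, which has dimension $xy$. This gives the required codimension in $\mathcal L$.

In the second case the parameters are $(U,W)$. Let $U_*$ and $W_*$ be bases of the left and right kernels of $U'AW$. They have $N-\tilde r$ and $M-\tilde r$ columns. A tangent vector $(\dot U,\dot W)$ satisfies
$$
(\dot UU_*)'(AWW_*)+(U_*'U'A)(\dot WW_*)=0.
$$
The matrices $\dot UU_*$ and $\dot WW_*$ are arbitrary. The left kernel of $U_*'U'A$ has dimension $x$, and the right kernel of $AWW_*$ has dimension $y$. The linear relations among the displayed equations form the tensor product of these two kernels. The system therefore has rank $(N-\tilde r)(M-\tilde r)-xy$. ∎

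*Remark.* The second argument applies to matrix tuples of any sizes. There $\Delta$ may be counted up to scale, which makes (11) strict. The weak form of (8) then shows that a generic sum $\sum_jU_j\otimes W_j$ has full rank whenever both aspect ratios lie in $[\tau_J,1/\tau_J]$, after transposing if necessary. This is Conjecture 1.4 of Gesmundo et al. (2024). It can also be deduced from Schofield (1992), and we claim no priority for it.

## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* 5, 111–150.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77, 1229–1279.

Basu, S., Li, X. and Michailidis, G. (2019). Low rank and structured modeling of high-dimensional vector autoregressions. *IEEE Trans. Signal Process.* 67, 1207–1222.

Bekker, P. A. and ten Berge, J. M. F. (1997). Generic global identification in factor analysis. *Linear Algebra Appl.* 264, 255–263.

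Brion, M. (1998). The behaviour at infinity of the Bruhat decomposition. *Comment. Math. Helv.* 73, 137–174.

Crawley-Boevey, W. (1996). Subrepresentations of general representations of quivers. *Bull. London Math. Soc.* 28, 363–366.

D'Aristotile, A., Diaconis, P. and Newman, C. M. (2003). Brownian motion and the classical groups. *IMS Lecture Notes* 41, 97–116.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* 1, 317–366.

Derksen, H. and Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM J. Appl. Algebra Geom.* 5, 338–365.

Derksen, H., Schofield, A. and Weyman, J. (2007). On the number of subrepresentations of a general quiver representation. *J. London Math. Soc.* 76, 135–147. Numbering as in arXiv:math/0507393.

Geiger, P., Zhang, K., Gong, M., Janzing, D. and Schölkopf, B. (2015). Causal inference by identification of vector autoregressive processes with hidden components. *ICML*. arXiv:1411.3972.

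Gesmundo, F., Lysikov, V. and Steffan, V. (2024). Quantum max-flow in the bridge graph. *Transform. Groups*. Numbering as in arXiv:2212.09794.

Kac, V. G. (1980). Infinite root systems, representations of graphs and invariant theory. *Invent. Math.* 56, 57–92.

Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* 2, 85–93.

Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448.

Matsuda, Y. and Haddad, M. F. C. (2026). Density-valued VAR models with latent factors. arXiv:2604.25087.

Matsuda, Y. and Iwafuchi, R. (2025). Density-valued ARMA models by spline mixtures. *J. Time Series Anal.*

Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83, 1543–1579.

Moon, H. R. and Weidner, M. (2018). Nuclear norm regularized estimation of panel regression models. arXiv:1810.10987.

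Mukhin, E., Tarasov, V. and Varchenko, A. (2009). Schubert calculus and representations of the general linear group. *J. Amer. Math. Soc.* 22, 909–940.

Petersen, A. and Müller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. *Ann. Statist.* 44, 183–218.

Recht, B., Fazel, M. and Parrilo, P. A. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.* 52, 471–501.

Robertson, D. and Sarafidis, V. (2015). IV estimation of panels with factor residuals. *J. Econometrics* 185, 526–541.

Schofield, A. (1992). General representations of quivers. *Proc. London Math. Soc.* 65, 46–64.

Shapiro, A. (1985). Identifiability of factor analysis: Some results and open problems. *Linear Algebra Appl.* 70, 1–7.

Watson, G. A. (1992). Characterization of the subdifferential of some matrix norms. *Linear Algebra Appl.* 170, 33–45.

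Zhang, C., Kokoszka, P. and Petersen, A. (2022). Wasserstein autoregressive models for density time series. *J. Time Series Anal.* 43, 30–52.
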